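# Complex Unimodular Matrices Can Be Recognized in Randomized Polynomial Time, and Totally Unimodular Matrices in NC

Claude

*Autonomous unpublished manuscript*

## Abstract

For a system of degree-two inequalities, integrality is a parity condition: the associated bidirected graph must be balanced. We prove two theorems of this kind for general matrices. First, a $\{0,\pm1\}$-matrix is totally unimodular if and only if an explicit system of polynomially many linear equations over $\mathbf F_2$ is solvable. Hence total unimodularity can be decided in $\mathrm{NC}^2$. Second, we give a randomized polynomial-time algorithm, with one-sided error, that decides whether a matrix of Eisenstein integers is complex unimodular, that is, whether all its nonzero subdeterminants have absolute value one. It also decides whether a matroid given by a matrix over $\mathbf F_4$ is ternary. No analogue of Seymour's decomposition is known for this class, and the algorithm uses a cubic identity among cofactors instead. As an application, a smallest submatrix violating total unimodularity can be found in randomized polynomial time.

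## 1. Introduction

Harary [11] proved that a signed graph is balanced exactly when switching at some set of vertices makes every edge positive. Ando [1] showed that balance governs the systems of inequalities $x_i+x_j\le1$, $-x_i-x_j\le-1$ and $x_i-x_j\le0$. Such a system defines an integral polytope in the unit cube if and only if its bidirected graph is balanced, and the polytope then remains integral for all integral right-hand sides and bounds. For these systems, therefore, integrality is decided by linear algebra in characteristic two. We ask how much of this survives without the graph.

A matrix is *totally unimodular* if all its subdeterminants lie in $\{0,\pm1\}$. By the theorem of Hoffman and Kruskal (see [16]), these are the integral matrices that give integral polyhedra for all integral right-hand sides and bounds. They can be recognized in polynomial time by computing Seymour's decomposition [18], [19]. We know of no published NC algorithm.

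A complex matrix is *complex unimodular* if all its nonzero subdeterminants have absolute value one. Put $\omega=e^{2\pi\mathrm i/3}$. After scaling rows and columns, such a matrix has its entries in the ring $\mathbf Z[\omega]$ of Eisenstein integers (see Section 4). For example, the first of the matrices

$$\begin{pmatrix}1&1\\1&-\omega\end{pmatrix},\qquad \begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \begin{pmatrix}1&1\\1&\omega\end{pmatrix}\tag{1.1}$$

is complex unimodular, while the others have $|\det|^2=4$ and $|\det|^2=3$. The matroids of complex unimodular matrices are the *sixth-root-of-unity matroids*. They satisfy a matrix-tree theorem (see [6]), and Whittle [21] showed that they are exactly the matroids representable over both $\mathbf F_3$ and $\mathbf F_4$.

No decomposition theorem is known for this class. Mayhew, Whittle and van Zwam [12] refuted the natural conjecture even for the subclass of near-regular matroids. The minor-testing algorithm announced by Geelen, Gerards and Whittle [10] would give a deterministic recognition algorithm. To our knowledge its full proof has not appeared, and no other polynomial-time test, deterministic or randomized, has been published.

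In Section 2, we extend Harary's criterion to all $\{0,\pm1\}$-matrices (Theorem 2.5). The proof uses Seymour's theorem, but the resulting test only solves a linear system. The closest earlier result is the characterization of graphic matroids by linear equations, due to Geelen and Gerards [9].

In Section 3, we obtain a formula of polynomial size for the generating polynomial of the submatrices with $|\det|^2\equiv3\pmod4$. The idea of detecting a structure through the second binary digit of an algebraic sum comes from Valiant's algorithm for the permanent modulo $2^k$ [20] and its uses in [2], [3]. See [5], [15] for related sums over odd permutations and matchings.

In Section 4, we combine this formula with a theorem of Semple and Whittle [17] to recognize complex unimodular matrices over $\mathbf Z[\omega]$ in randomized polynomial time (Theorem 4.7). Section 5 treats smallest violating submatrices, which play the role of shortest unbalanced circles.

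Throughout, a matrix $A$ has an ordered row set $R$ and an ordered column set $S$, disjoint from $R$. We put $E=R\cup S$ and $n=|E|$, and write $A[U]=A[U\cap R,U\cap S]$ for $U\subseteq E$. The empty determinant is $1$. The *support graph* of $A$ is the bipartite graph on $E$ whose edges are the nonzero entries. If $A$ is over a field, $M(A)$ is the matroid on $E$ represented by $[\,I\ A\,]$. Its bases correspond to the nonsingular square submatrices of $A$. Matroid terminology follows [14].

## 2. A Characterization of Total Unimodularity by Linear Equations

Let $A$ be a $\{0,\pm1\}$-matrix. Identify $U\subseteq E$ with its characteristic vector $(y,z)\in\{0,1\}^R\times\{0,1\}^S$, and let $\sigma(U)=y^{\mathsf T}Az$ be the sum of the entries of $A[U]$. Let $\mathrm{odd}(U)$ be the set of vertices of odd degree in the subgraph of the support graph induced by $U$.

**Lemma 2.1** (Camion [4]): *The matrix $A$ is totally unimodular if and only if $\sigma(U)\equiv0\pmod4$ whenever $\mathrm{odd}(U)=\emptyset$.* □

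The lemma is often stated for square submatrices only. Adding zero rows and columns gives the form above.

Consider the following system over $\mathbf F_2$, with one unknown $\gamma(e,X)$ for each $e\in E$ and each $X\subseteq E$ with $|X|\le10$:

$$\sum_{e\in\mathrm{odd}(U)}\ \sum_{X\subseteq U,\ |X|\le10}\gamma(e,X)=\binom{\sigma(U)}2\qquad(U\subseteq E,\ |U|\le12).\tag{2.1}$$

We shall prove that it is solvable exactly when $A$ is totally unimodular.

For a binary matroid, we consider $\mathbf F_2$-valued functions of a pair $(v,u)$, where $v$ is in the cocycle space and $u$ is in the cycle space. Put $w_e=v_eu_e$, so that $\sum_ew_e=0$. Let $\mathcal J_k$ be the space of functions $\sum_eg_ew_e$, where the *multipliers* $g_e$ are polynomials of degree at most $k$ in $(v,u)$. We call $\psi(v,u)$ a *carry form* if it is linear in $v$ and

$$\psi(v,u+u')=\psi(v,u)+\psi(v,u')+\sum_ev_eu_eu'_e.\tag{2.2}$$

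For $M=M(A\bmod2)$, the cocycles and cycles are $v=(y,A^{\mathsf T}y)$ and $u=(Az,z)$ modulo $2$. Thus $(y,z)$ and $(v,u)$ determine each other linearly, and $w$ is the characteristic vector of $\mathrm{odd}(U)$. Define

$$\varphi=\sum_{i\in R}y_i\binom{(Az)_i}2\bmod 2.$$

The rule $\binom{a+b}2=\binom a2+\binom b2+ab$ gives

$$\binom{\sigma(U)}2\equiv\varphi+\sum_{i<k\text{ in }R}w_iw_k\pmod2.\tag{2.3}$$

**Lemma 2.2:** *The function $\varphi$ is a carry form of $M$. If $A$ is totally unimodular, then $\varphi$ vanishes wherever $w=0$, and every carry form that vanishes wherever $w=0$ lies in $\varphi+\mathcal J_0$.*

(Proof) Clearly $\varphi$ is linear in $y$. The sum of $z$ and $z'$ modulo $2$ has coordinates $z_j+z'_j-2z_jz'_j$, and

$$\binom{a+a'-2b}2\equiv\binom a2+\binom{a'}2+aa'+b\pmod 2.$$

Hence $\varphi(v,u+u')+\varphi(v,u)+\varphi(v,u')$ equals

$$\sum_iy_i(Az)_i(Az')_i+\sum_j(A^{\mathsf T}y)_jz_jz'_j,$$

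which proves (2.2). The vanishing follows from Lemma 2.1 and (2.3).

The difference of two carry forms is a bilinear form $y^{\mathsf T}Lz$. Suppose that it vanishes wherever $w=0$. Taking $U=\{i,j\}$ shows that $L_{ij}=0$ when $A_{ij}=0$. Taking for $U$ a chordless cycle of the support graph shows that $L$ sums to zero over its edges. Chordless cycles generate the cycle space of that graph. By Harary's theorem there are $r_e\in\mathbf F_2$ with $L_{ij}=r_i+r_j$ on every edge. Then $y^{\mathsf T}Lz=\sum_er_ew_e$. □

Call a matroid *basic* if it is graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel elements. Here $R_{10}$ is the ten-element regular matroid of [18]. It has no circuit of size less than four, so a matroid of the third kind has no triangle.

**Lemma 2.3:** *A graphic or cographic matroid has a carry form in $\mathcal J_2$. A basic matroid of the third kind has one in $\mathcal J_{10}$.*

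(Proof) Orient a graph arbitrarily, and let $e^+,e^-$ be the ends of an edge $e$. For each cut $c$ choose a vertex potential $p=p(c)$, linearly in $c$, with $c_e=p_{e^+}+p_{e^-}$. For a vector $f$ in the cycle space of the graph, put $\lambda(c,f)=\sum_ec_ef_ep_{e^+}$. If $c'$ is a second cut, with potential $p'$, then

$$c_ep'_{e^+}+c'_ep_{e^+}=c_ec'_e+(p_{e^+}p'_{e^+}+p_{e^-}p'_{e^-}).$$

The terms in parentheses form a cut, which is orthogonal to $f$. Therefore

$$\lambda(c+c',f)=\lambda(c,f)+\lambda(c',f)+\sum_ef_ec_ec'_e.\tag{2.4}$$

In a cographic matroid $u$ is a cut, and (2.4) says that $\lambda(u,v)$ is a carry form.

For a graphic matroid put $q=\sum_{e<e'}w_ew_{e'}$. Since $\sum_ew_e=0$, the function $q$ satisfies (2.2), and also (2.2) with the roles of $u$ and $v$ exchanged. By (2.4), $q+\lambda(v,u)$ is linear in $v$. As $\lambda(v,u)$ is linear in $u$, this sum is a carry form.

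For the third kind, let $X$ range over the parallel classes, in a fixed order. Let $v_X$ be the common value of $v$ on $X$, and put $u_X=\sum_{e\in X}u_e$. These are a cocycle and a cycle of the simplification, and $w_X=v_Xu_X=\sum_{e\in X}w_e$. The simplification is regular, so by Lemma 2.2 it has a carry form $\psi_0$ vanishing wherever all $w_X$ are zero. Thus

$$\psi_0=\sum_Xw_X\Big(\psi_0\prod_{X'<X}(1+w_{X'})\Big).$$

Each multiplier is a function on a vector space of dimension at most ten, so it is given by a polynomial of degree at most ten. Add to $\psi_0$ the function

$$\sum_Xv_X\sum_{e<e'\text{ in }X}u_eu_{e'}=\sum_X\ \sum_{e<e'\text{ in }X}w_ew_{e'}.$$

This changes the last term of (2.2) from $\sum_Xv_Xu_Xu'_X$ to $\sum_ev_eu_eu'_e$, and gives the required carry form. □

We use Seymour's theorem in the form given by Dinitz and Kortsarz. See also [8, Theorem 2].

**Theorem 2.4** (Seymour [18], Dinitz and Kortsarz [7]): *For every regular matroid $M$ there is a tree whose nodes $a$ carry basic matroids $N_a$, with the following properties.*

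1. *Matroids at nonadjacent nodes have disjoint ground sets. Matroids at adjacent nodes share nothing, one element, or a triangle of both.*
2. *The ground set of $M$ consists of the unshared elements of $\hat E=\bigcup_aE(N_a)$.*
3. *The cycles of $M$ are the restrictions of those vectors in $\mathbf F_2^{\hat E}$ that induce a cycle in every $N_a$.* □

**Theorem 2.5:** *A $\{0,\pm1\}$-matrix $A$ is totally unimodular if and only if (2.1) has a solution.*

(Proof) The function $\binom{\sigma(U)}2\bmod2$ has degree at most four in $(y,z)$, and the members of $\mathcal J_{10}$ have degree at most twelve. A multilinear polynomial of degree at most twelve that vanishes on all vectors with at most twelve ones is zero, as one sees from a minimal monomial. Hence (2.1) is solvable if and only if $\binom{\sigma(U)}2\in\mathcal J_{10}$. By (2.3), this is equivalent to $\varphi\in\mathcal J_{10}$.

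Suppose that (2.1) is solvable. If $\mathrm{odd}(U)=\emptyset$, then $\sigma(U)$ and $\binom{\sigma(U)}2$ are both even, so $4$ divides $\sigma(U)$. By Lemma 2.1, $A$ is totally unimodular.

Conversely, suppose that $A$ is totally unimodular. By Lemma 2.2 it suffices to find one carry form of $M$ in $\mathcal J_{10}$. Apply Theorem 2.4. Each element lies in at most two of the $N_a$, so the shared sets are pairwise disjoint.

Each cycle $u$ of $M$ extends to a vector $\hat u$ on $\hat E$ inducing a cycle in each $N_a$. Likewise each cocycle $v$ extends to a vector $\hat v$ inducing cocycles. To see this, work in $\bigoplus_a\mathbf F_2^{E(N_a)}$. Let $Z$ be the direct sum of the cycle spaces, and let $\Delta$ be the subspace on which the two copies of each shared element agree. The extension of $v$ by zeros lies in $(Z\cap\Delta)^\perp=Z^\perp+\Delta^\perp$, and its summand in $Z^\perp$ gives $\hat v$. We choose $\hat u$ and $\hat v$ linearly in $u$ and $v$.

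Take carry forms $\psi_a$ from Lemma 2.3. Let $T$ be a shared triangle of $N_a$, with characteristic vector $\chi_T$. The linear function $\psi_a(\,\cdot\,,\chi_T)$ vanishes on the cocycles that are zero on $T$, so it has the form $\sum_{t\in T}c_tv_t$. Adding $\sum_{t\in T}c_tw_t$ to $\psi_a$ makes this function zero and does not affect the other shared triangles. We do this for all $a$ and $T$, and define

$$\Psi(v,u)=\sum_a\psi_a(\hat v,\hat u),\tag{2.5}$$

where the arguments of $\psi_a$ are restricted to $E(N_a)$. Shared elements contribute twice to (2.2), so $\Psi$ is a carry form of $M$.

For a shared set $T$ put $s_T=\sum_{t\in T}\hat v_t\hat u_t$. Sum the relations $\sum_{e\in E(N_a)}\hat v_e\hat u_e=0$ over the nodes on one side of $T$ in the tree. This expresses $s_T$ as a sum of functions $w_e$ with $e\in E$. Thus $s_T\in\mathcal J_0$.

If $T$ is a triangle, adding $\chi_T$ to $\hat u$ changes each of two terms of (2.5) by $s_T$, and so leaves the sum unchanged. For each shared triangle $T=\{1,2,3\}$ define

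$$\varepsilon_T=\hat v_1\hat u_1+(1+\hat v_1)\hat v_2\hat u_2,$$

and put $u^*=\hat u+\sum_T\varepsilon_T\chi_T$ and $w^*_e=\hat v_eu^*_e$. Then $\Psi=\sum_a\psi_a(\hat v,u^*)$, and the coordinates of $u^*$ have degree at most three in $(v,u)$.

On a shared triangle $T$, the vector $\hat v$ has either no ones or two. In the latter case $u^*$ is zero at the first of the two. Hence at most one $w^*_t$ with $t\in T$ is nonzero. Since $\sum_{t\in T}w^*_t=s_T$, we obtain

$$w^*_t=w^*_ts_T\in\mathcal J_4\qquad(t\in T).$$

Every other $w^*_e$ equals $w_e$ or $s_{\{e\}}$, and lies in $\mathcal J_0$.

For a graphic or cographic $N_a$, substituting $(\hat v,u^*)$ gives multipliers of degree at most six. Thus $\psi_a(\hat v,u^*)\in\mathcal J_{10}$. A piece of the third kind has no triangle. There the substitution is linear and all $w^*_e$ lie in $\mathcal J_0$, so the same conclusion holds. Therefore $\Psi\in\mathcal J_{10}$. □

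**Corollary 2.6:** *Total unimodularity of an integral matrix, and regularity of a matroid given by a matrix over $\mathbf F_2$, can be decided in deterministic $\mathrm{NC}^2$.*

(Proof) We may assume that the entries lie in $\{0,\pm1\}$. System (2.1) has polynomial size, and each coefficient depends on a bounded number of entries. Its solvability can be decided in $\mathrm{NC}^2$ by Mulmuley's rank algorithm [13].

The binary matroid of a $\{0,1\}$-matrix is regular if and only if the matrix has a totally unimodular signing. Giving each nonzero entry a sign $(-1)^{s_{ij}}$ adds $\sum s_{ij}$ to the right-hand side of (2.1), where the sum is over the nonzero entries of $A[U]$. The system therefore stays linear when the $s_{ij}$ are included as unknowns. □

The system has $O(n^{12})$ equations, so we claim no gain in sequential running time.

## 3. Subdeterminants Modulo Four

We have $\mathbf Z[\omega]/(2)=\mathbf F_4$, and complex conjugation reduces to squaring. Call $z\in\mathbf Z[\omega]$ *even* if $2$ divides $z$, and *odd* otherwise. The usual $2$-derivation, reduced modulo $2$, is

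$$\delta(z)=\frac{z^2-\bar z}2\bmod2\ \in\mathbf F_4.$$

Direct calculation gives the following identities in $\mathbf F_4$:

$$\delta(z+z')=\delta(z)+\delta(z')+zz',\qquad\delta(zz')=z^2\delta(z')+z'^2\delta(z),\qquad\delta(-1)=1.\tag{3.1}$$

**Lemma 3.1:** *The element $z\delta(z)+\bar z\delta(\bar z)$ of $\mathbf F_4$ is $1$ if $|z|^2\equiv3\pmod4$, and is $0$ otherwise.*

(Proof) If $z$ is even, both terms vanish and $4$ divides $|z|^2$. Otherwise $z=\omega^j(1+2s)$ with $s\in\mathbf Z[\omega]$. Then $\delta(z)=\omega^{2j}\bar s$, and the element in question is $\bar s+s$. On the other hand, $|z|^2\equiv1+2(s+\bar s)\pmod4$. □

Let $B$ be a square matrix over $\mathbf Z[\omega]$, and let $b$ be its reduction modulo $2$. Put $d=\det b$. Let $C_{ie}$ and $C_{kl,ef}$ be the determinants obtained from $b$ by deleting the indicated rows and columns. In this section $i,k,l$ denote rows and $e,f,g$ denote columns.

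**Lemma 3.2:** *We have $\delta(\det B)=\Phi+d\,\Omega$, where*

$$\Phi=\sum_i\sum_{e<f}b_{ie}b_{if}C_{ie}C_{if}+\sum_{i,e}\delta(B_{ie})C_{ie}^2,\qquad\Omega=\sum_{i<k}\sum_{e>f}b_{ie}b_{kf}C_{ik,ef}.\tag{3.2}$$

(Proof) For a permutation $\pi$ write $b_\pi=\prod_ib_{i\pi(i)}$. In $\Omega$, each $b_\pi$ occurs once for each inversion of $\pi$. Hence $\Omega$ is the sum of $b_\pi$ over the odd permutations. Applying (3.1) to the expansion of the determinant gives

$$\delta(\det B)=\sum_{\{\pi,\tau\}}b_\pi b_\tau+\Omega^2+\sum_{i,e}\delta(B_{ie})C_{ie}^2,\tag{3.3}$$

where the first sum is over unordered pairs of distinct permutations.

For such a pair, let $m$ be the number of rows on which $\pi$ and $\tau$ differ, and let $c$ be the number of nontrivial cycles of $\tau^{-1}\pi$. Then

$$\sum m\,b_\pi b_\tau=\sum_i\sum_{e<f}b_{ie}b_{if}C_{ie}C_{if},$$

$$\sum(m+c)\,b_\pi b_\tau=\Omega(d+\Omega),\qquad\sum(1+c)\,b_\pi b_\tau=0.$$

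The first equation counts a pair once for each row on which it differs. The second holds because $\pi$ and $\tau$ have opposite signs exactly when $m+c$ is odd. For the third, group the pairs by the union of their two perfect matchings. A group consists of $2^{c-1}$ pairs with the same $c$ and the same product, and $(1+c)2^{c-1}$ is even for all $c\ge1$.

Add the three equations and substitute the result into (3.3). □

Lemma 3.1 requires $d\,\delta(\det B)$, which contains products of three different minors. The next identity turns each of them into a squared minor times a minor. Since squaring is a ring homomorphism in characteristic two, such products can be summed over all submatrices.

**Lemma 3.3:** *For a square matrix $b$ over a commutative ring of characteristic two, a row $i$, and distinct columns $e,f$, we have*

$$d\,C_{ie}C_{if}=\sum_gC_{ig}^2\sum_{k<l}b_{kg}b_{lg}C_{kl,ef}.\tag{3.4}$$

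(Proof) It suffices to treat a matrix of indeterminates over $\mathbf F_2$. Let $G=b^{-1}$. Then $C_{ie}=dG_{ei}$, and Jacobi's formula gives $C_{kl,ef}=d(G_{ek}G_{fl}+G_{el}G_{fk})$. Hence

$$\frac1d\sum_{k<l}b_{kg}b_{lg}C_{kl,ef}=\sum_{k\ne l}G_{ek}b_{kg}G_{fl}b_{lg}=(Gb)_{eg}(Gb)_{fg}+\sum_kb_{kg}^2G_{ek}G_{fk}.$$

The first term on the right is zero because $e\ne f$. Multiply by $G_{gi}^2$ and sum over $g$. Since $\sum_gb_{kg}^2G_{gi}^2=((bG)_{ki})^2$, the right-hand side becomes $G_{ei}G_{fi}$. Multiplying by $d^3$ gives (3.4). □

Now let $A$ be an $R\times S$ matrix over $\mathbf Z[\omega]$, with reduction $a$. Let $a^{(2)}$ be obtained by squaring each entry of $a$. Introduce a variable $t_p$ for each $p\in E$, and write $t^X=\prod_{p\in X}t_p$. Put

$$K=\begin{pmatrix}\operatorname{diag}(t_p:p\in R)&a^{(2)}\\a^{\mathsf T}&\operatorname{diag}(t_p:p\in S)\end{pmatrix}.$$

For $P,Q\subseteq E$ of equal size, let $K^{P,Q}$ be the determinant of $K$ with the rows $P$ and the columns $Q$ deleted. Expanding in the variables, we obtain

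$$K^{P,Q}=\sum_{U\supseteq P\cup Q}t^{E\setminus U}\,\big(\det a[I\setminus P,J\setminus Q]\big)^2\,\det a[I\setminus Q,J\setminus P].\tag{3.5}$$

Here $I=U\cap R$ and $J=U\cap S$, and the determinant of a nonsquare matrix is read as zero. Indeed, the coefficient of $t^{E\setminus U}$ is the determinant of a matrix whose only nonzero blocks are $a^{(2)}[I\setminus P,J\setminus Q]$ and $a^{\mathsf T}[J\setminus P,I\setminus Q]$.

Writing sets without braces, define

$$\Gamma_A=\sum_{i,g}\sum_{e<f}\sum_{k<l}a_{ie}a_{if}a_{kg}a_{lg}K^{ief,\,gkl}+\sum_{i,e}\delta(A_{ie})K^{i,\,e}+\sum_{i<k}\sum_{e>f}a_{ie}a_{kf}K^{ef,\,ik}.\tag{3.6}$$

**Theorem 3.4:** *For a matrix $A$ over $\mathbf Z[\omega]$, let $\Theta_A\in\mathbf F_2[t]$ be the sum of $t^{E\setminus U}$ over all $U$ such that $A[U]$ is square and $|\det A[U]|^2\equiv3\pmod4$. Then*

$$\Theta_A=\Gamma_A+\Gamma_{\bar A},$$

*where $\bar A$ is the complex conjugate of $A$. In particular, $\Theta_A$ can be evaluated over any field containing $\mathbf F_4$ by computing $O(n^6)$ determinants of order at most $n$.*

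(Proof) By (3.5), only the sets $U$ with $|I|=|J|$ contribute to (3.6). For $B=A[U]$, the coefficient of $t^{E\setminus U}$ in $\Gamma_A$ is

$$\sum_{i,g}\sum_{e<f}\sum_{k<l}b_{ie}b_{if}b_{kg}b_{lg}C_{ig}^2C_{kl,ef}+d\sum_{i,e}\delta(B_{ie})C_{ie}^2+d^2\Omega.$$

By Lemma 3.3 the first two terms add up to $d\,\Phi$. By Lemma 3.2 the whole coefficient is $d\,\delta(\det B)$. Now apply Lemma 3.1. □

## 4. Characterizations for a Matrix to be Complex Unimodular

Let $\mu=\{\pm1,\pm\omega,\pm\omega^2\}$ be the group of units of $\mathbf Z[\omega]$, and put $\mu_0=\mu\cup\{0\}$. A matrix over $\mathbf Z[\omega]$ is complex unimodular exactly when all its subdeterminants lie in $\mu_0$. A *lift* of a matrix $D$ over $\mathbf F_4$ is a matrix with entries in $\mu_0$ that reduces to $D$ modulo $2$. Each nonzero entry has two lifts, which differ in sign.

The first three lemmas are known, or are direct analogues of facts about totally unimodular matrices. Their proofs are short, and we give them.

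**Lemma 4.1:** *Let $B$ be a square matrix with entries in $\mu_0$. If all its proper subdeterminants lie in $\mu_0$ but $\det B\notin\mu_0$, then $\det B\in2\mu$ or $\det B\in\sqrt{-3}\,\mu$.*

(Proof) The order $m$ of $B$ is at least two. Since $B$ is nonsingular, some minor of order $m-2$ is nonzero, and hence a unit. By the Desnanot–Jacobi identity, its product with $\det B$ is a difference of two products of minors of order $m-1$. So $\det B$ is a difference of two elements of $\mu_0$. Such a difference lies in $\mu_0\cup2\mu\cup\sqrt{-3}\,\mu$. □

**Lemma 4.2** (Whittle [21]): *For a matrix $D$ over $\mathbf F_4$, the matroid $M(D)$ is ternary if and only if $D$ has a complex unimodular lift.*

(Proof) We have $\mathbf Z[\omega]/(\sqrt{-3})=\mathbf F_3$. The reductions of a complex unimodular lift modulo $2$ and modulo $\sqrt{-3}$ have the same nonsingular submatrices. This proves sufficiency.

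Suppose that $M(D)=M(D')$ for an $R\times S$ matrix $D'$ over $\mathbf F_3$. Then $D$ and $D'$ have the same nonsingular submatrices, and in particular the same support. The two reductions give a bijection $\mu\to\mathbf F_4^\times\times\mathbf F_3^\times$, so some lift of $D$ reduces to $D'$. If this lift were not complex unimodular, Lemma 4.1 would give a submatrix that is singular in exactly one of $D$ and $D'$. □

The next lemma adapts Camion's signing procedure.

**Lemma 4.3:** *Given $D$ over $\mathbf F_4$, one can compute in polynomial time a lift $D^\circ$ such that every complex unimodular lift of $D$ is obtained from $D^\circ$ by negating rows and columns.*

(Proof) Lift arbitrarily the entries on a maximal spanning forest $F$ of the support graph. While unlifted edges remain, choose one whose ends are closest in the graph of lifted edges, and close it to a cycle by a shortest lifted path. This cycle is chordless in the support graph: a lifted chord would shorten the path, and an unlifted chord would contradict the choice of the edge.

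The determinant of the submatrix on this cycle has two terms. The two lifts of the new entry give it the values $\beta(1+\rho)$ and $\beta(1-\rho)$ for some $\beta,\rho\in\mu$. Exactly one of these lies in $\mu_0$, and we choose that lift.

By negating rows and columns, any complex unimodular lift can be made to agree with $D^\circ$ on $F$. By induction it then agrees with $D^\circ$ everywhere. □

The same cycles show that any complex unimodular matrix, scaled to be $1$ on $F$, has all its entries in $\mu_0$. Indeed, $|\rho|=1$ and $|1-\rho|\in\{0,1\}$ imply $\rho\in\mu$. This justifies the restriction to $\mathbf Z[\omega]$.

Lemma 4.1 leaves two obstructions, both visible in (1.1), and Theorem 3.4 detects only the one of norm three. We now show that this suffices for 3-connected nonbinary matroids.

**Lemma 4.4:** *Let $A$ be a lift of $D$. If no subdeterminant $z$ of $A$ satisfies $|z|^2\equiv3\pmod4$, then $M(D)$ has neither a $U_{2,5}$-minor nor a $U_{3,5}$-minor.*

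(Proof) Transposition dualizes the matroid, so it suffices to exclude $U_{2,5}$. Suppose that contracting an independent set $Z$ of size $|R|-2$ leaves $U_{2,5}$ on the elements $1,\dots,5$. Let $p_{kl}$ be the determinant of the columns $Z,k,l$ of $[\,I\ A\,]$, in this order. For $k\ne l$ it is odd and is, up to sign, a subdeterminant of $A$. Hence $|p_{kl}|^2\equiv1\pmod4$.

Work in $\mathbf Z[\omega]/(4)$, where odd elements are invertible and the norm $N(z)=z\bar z$ takes values in $\mathbf Z/4\mathbf Z$. Put $y_k=p_{1k}/p_{5k}$ for $k=1,\dots,4$. The Plücker relation gives

$$y_k-y_l=\pm\frac{p_{15}\,p_{kl}}{p_{5k}\,p_{5l}}.$$

Thus $N(y_k-y_l)=1$ for all six pairs. In particular, the $y_k$ reduce to the four elements of $\mathbf F_4$, so their sum is even and has norm $0$. The identity

$$\sum_{k<l}N(y_k-y_l)=4\sum_kN(y_k)-N\Big(\sum_ky_k\Big)$$

now reads $6\equiv0\pmod4$, a contradiction. □

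**Theorem 4.5** (Semple and Whittle [17]): *A 3-connected matroid that is representable over some field, and has neither a $U_{2,5}$-minor nor a $U_{3,5}$-minor, is binary or ternary.* □

**Theorem 4.6:** *Let $D$ be a matrix over $\mathbf F_4$ such that $M(D)$ is 3-connected and not binary. Then the following are equivalent.*

1. *$M(D)$ is ternary.*
2. *$D^\circ$ is complex unimodular.*
3. *The polynomial $\Theta_{D^\circ}$ is zero.*
4. *$M(D)$ has neither a $U_{2,5}$-minor nor a $U_{3,5}$-minor.*

(Proof) Lemmas 4.2 and 4.3 give (1)⇒(2), and (2)⇒(3) is immediate. Distinct submatrices contribute distinct monomials to $\Theta_{D^\circ}$, so Lemma 4.4 gives (3)⇒(4). Theorem 4.5 gives (4)⇒(1). □

**Theorem 4.7:** *Each of the following properties can be tested by a randomized polynomial-time algorithm. The algorithm always accepts when the property holds, and otherwise rejects with probability at least $1/2$.*

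- (a) *A given matrix over $\mathbf Z[\omega]$ is complex unimodular.*
- (b) *A matroid given by a matrix over $\mathbf F_4$ is ternary, or equivalently, is a sixth-root-of-unity matroid.*
- (c) *A matroid given by a matrix over $\mathbf F_4$ has neither a $U_{2,5}$-minor nor a $U_{3,5}$-minor.*

(Proof) We begin with (b) and (c), using the following standard facts (see [14], [19]). A matroid given by a matrix over a finite field can be decomposed in polynomial time, by direct sums and 2-sums, into 3-connected matroids represented over the same field. Each part is isomorphic to a minor of the whole. These sums preserve representability over $\mathbf F_3$, and a 3-connected minor of a sum is isomorphic to a minor of one of the summands. Hence (b), and likewise (c), holds if and only if it holds for every part $M(D)$.

Binary matroids are uniquely representable up to scaling [14]. So a part is binary if and only if scaling $D$ to be $1$ on a maximal spanning forest makes it a $\{0,1\}$-matrix. A binary part always satisfies (c). After this scaling its lift $D^\circ$ is real. By Lemmas 4.2 and 4.3, the part satisfies (b) if and only if $D^\circ$ is totally unimodular, which Corollary 2.6 decides deterministically.

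For a nonbinary part, Theorem 4.6 shows that both (b) and (c) are equivalent to $\Theta_{D^\circ}=0$. This polynomial has degree at most the number $n$ of elements of the part. Take a field $\mathbf F_{4^s}$ with $2n\le4^s<8n$, and evaluate the polynomial at a uniformly random point by Theorem 3.4. Reject if the value is nonzero. By the Schwartz–Zippel lemma, a nonzero polynomial is detected with probability at least $1/2$.

For (a), reject the matrix $A$ unless its entries lie in $\mu_0$, and let $D=A\bmod2$. Construct $D^\circ$ using the entries of $A$ on the forest $F$. By Lemma 4.2 and the proof of Lemma 4.3, $A$ is complex unimodular if and only if $A=D^\circ$ and $M(D)$ is ternary. Apply (b). □

We do not know how to remove the randomness from Theorem 4.7.

## 5. An Application

For a degree-two system, a shortest unbalanced circle is a smallest obstruction to integrality. For a general matrix, a test for total unimodularity yields an inclusionwise minimal violating submatrix, but this may be far from smallest. The formulas of Section 3 give a smallest one.

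**Theorem 5.1:** *Given an integral matrix $A$ that is not totally unimodular, a square submatrix of minimum order with determinant outside $\{0,\pm1\}$ can be found in randomized polynomial time, with success probability at least $2/3$.*

(Proof) We may assume that all entries lie in $\{0,\pm1\}$. By Lemma 4.1 a smallest violating submatrix has determinant $\pm2$. It therefore suffices to find a smallest submatrix with determinant congruent to $2$ modulo $4$. Let $H_A\in\mathbf F_2[t]$ be the sum of $t^{E\setminus U}$ over all square submatrices $A[U]$ with such a determinant.

For an integer $z$ we have $\delta(z)=\binom z2\bmod2$, so $(1+z)\delta(z)=1$ exactly when $z\equiv2\pmod4$. Since $d(1+d)=0$ in $\mathbf F_2$, Lemma 3.2 shows that the coefficient of $t^{E\setminus U}$ in $H_A$ is $d\,\Phi+\Phi$. The terms $d\,\Phi$ were summed in the proof of Theorem 3.4, and (3.5) sums the terms $\Phi$. We obtain

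$$H_A=\sum_{i,g}\sum_{e<f}\sum_{k<l}a_{ie}a_{if}a_{kg}a_{lg}K^{ief,\,gkl}+\sum_i\sum_{e<f}a_{ie}a_{if}K^{if,\,ie}+\sum_{i,e}\delta(A_{ie})\big(K^{i,\,e}+K^{ie,\,ie}\big).\tag{5.1}$$

If $m$ is the minimum order, then $H_A$ has degree $n-2m$. Substitute $t_p=r_p\theta$, where $\theta$ is an indeterminate and the $r_p$ are independent uniform elements of $\mathbf F_{2^s}$. Here $s$ is least with $2^s\ge3n(n+1)$. The resulting polynomial in $\theta$ can be computed from (5.1) in polynomial time. By the Schwartz–Zippel lemma, its degree determines $m$ except with probability at most $1/(3(n+1))$.

Finally, examine the rows and columns in turn, and delete each one whose deletion leaves a violating submatrix of order $m$. If all $n+1$ computations are correct, what remains is a violating submatrix of order $m$. □
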